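# Lie algebra growth and the gradients of global cost functions in spatially correlated quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing each angle among all translates of a gate is known to give large gradients for global cost functions in separable circuits. We determine how much of this effect survives when the gates entangle the lattice. We consider $L$ layers on $n$ cells, with independent uniform angles and translation-invariant generators, each an integer combination of commuting local Pauli strings. Let $\gamma(k)$ be the dimension spanned by nested commutators of at most $k$ generators, and take the least $k$ with $k\gamma(k)\ge L$. If $k\log 2L$ is at most a small multiple of $\log n$, the gradient variance of the global compiling cost, maximized over targets, is $n^{-\Theta(L/k)}$ up to a factor $O(Ln^2)$. The exponent is of order $1$ for separable circuits, $\sqrt L$ for the ring-of-disagrees ansatz, and $L/\log L$ for algebras of exponential growth. Among circuits of polynomial depth, this variance is inverse polynomial if and only if the depth is bounded or the Lie algebra is finite dimensional. The same results hold for state preparation with a hardware-efficient ansatz on a ring with at least three qubits per cell.

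## 1. Introduction

A variational quantum algorithm adjusts the angles of a random parameterized quantum circuit (RPQC) to minimize a cost function. With independent gates, the gradient can be exponentially small in the system size. This is the barren plateau phenomenon [1]. For a global cost function, such as an infidelity, it occurs already in shallow circuits [2].

Volkoff and Coles [3] showed that spatial correlation can remove this obstacle. If the same parameterized unitary acts on each cell of a register, a global cost can have polynomially large gradients at any depth. Their analysis of general cell unitaries relies on the absence of gates between cells. They anticipated that other correlated circuits obey a tradeoff between trainability and the volume of state space that the circuit can access.

In this work we identify that tradeoff for translation-invariant circuits with local Pauli generators, in any lattice dimension. A circuit of $L$ correlated layers has $O(L)$ angles, and a global cost on $n$ cells resolves each angle to inverse polynomial precision. Parameter counting therefore suggests a gradient variance $n^{-\Theta(L)}$. For the most favorable target, which for a two-generator ansatz can be taken to be the identity, this guess is wrong for every ansatz in our class.

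The correct exponent is fixed by the *growth rate* of the dynamical Lie algebra of the infinite lattice. It is bounded if that algebra is finite dimensional, which covers separable circuits of the kind studied in [3]. Otherwise it lies between constant multiples of $\sqrt L$ and $L/\log L$, and both extremes occur.

For algebras of exponential growth, our upper and lower bounds match, up to constants in the exponent and a factor $O(Ln^2)$, when $L\le e^{c\sqrt{\log n}}$. This includes every polylogarithmic depth. The upper bound holds for all targets and persists at greater depths. We prove these statements for unitary compiling with any ansatz in the class, and for state preparation with a hardware-efficient ring having at least three qubits per cell. No design property is assumed.

Section 2 states the results. Section 3 removes the system size from the problem. Sections 4 and 5 prove the lower and upper bounds, and Section 6 treats state preparation. The main tool is a dimension-free small-ball inequality for products of random rotations, proved in Appendices A and B.

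## 2. Background

The register is a torus $(\mathbb Z/\ell)^d$ of $n=\ell^d$ cells, each containing $m$ qubits. For a local operator $P$, let $[\![P]\!]$ be the sum of its translates over all cells. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|T|$ for the normalized measure of a subset of $\mathbb T$ or of a power of $\mathbb T$.

**Definition 1** (Spatially correlated ansatz). Fix a list $H_1,\dots,H_r$, with repetitions allowed. Each $H_a$ is a nonzero finite integer combination of sums $[\![P]\!]$ of nonidentity local Pauli strings, and all strings occurring in the same $H_a$ commute. The RPQC is
$$U(\theta)=V(\theta_L)\cdots V(\theta_1),\qquad V(\vartheta)=e^{-i\vartheta_rH_r}\cdots e^{-i\vartheta_1H_1},$$
with $\theta$ uniform on $\mathbb T^{rL}$.

We study two global cost functions $C=1-F$. For *state preparation*, $F=|\langle\phi|U(\theta)|0\rangle|^2$ with a target state $\phi$. For *compiling* [4], $F=4^{-mn}|\mathrm{tr}\,U_*^\dagger U(\theta)|^2$ with a target unitary $U_*$. Both have the form
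$$F=|\langle\phi|U(\theta)|\Omega\rangle|^2,\qquad |\Omega\rangle=|\omega\rangle^{\otimes n},$$
where for compiling $\omega$ is maximally entangled with $m$ reference qubits. By periodicity, $E(\partial_\nu C)=0$ for each angle. Set
$$G(n,L)=\sup_{\text{targets}}\ \sum_\nu \mathrm{Var}(\partial_\nu C).$$

For a word $w$ in the letters $1,\dots,r$, define $H_w$ recursively by $H_{aw}=-i[H_a,H_w]$. On the infinite lattice, let $\mathfrak g_k$ be the real span of the $H_w$ with $|w|\le k$. The dynamical Lie algebra is $\mathfrak g=\bigcup_k\mathfrak g_k$.

**Definition 2** (Growth exponent). Let
$$\gamma(k)=\dim\mathfrak g_k,\qquad k(L)=\min\{k\ge1: k\gamma(k)\ge L\},\qquad \lambda(L)=L/k(L).$$

Throughout, $c$ and $K$ denote small and large positive constants. They depend only on the ansatz and may change from line to line.

**Theorem 1.** *Fix a spatially correlated ansatz and consider the compiling cost. There are $c,K>0$ such that the following hold, with $k=k(L)$ and $\lambda=\lambda(L)$.*

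*(a) Suppose $k\log 2k\le c\log n$. For every target and every depth $L'\ge L$,*
$$E(F)\le n^{-c\lambda},\qquad G(n,L')\le KL'\,n^{2-c\lambda}.$$

*(b) Suppose $k\log 2L\le c\log n$. Then*
$$G(n,L)\ge n^{-K\lambda}.$$
*If $r=2$, or if the list of generators is a palindrome, the identity target satisfies this lower bound.*

**Corollary 2.** *Let $L(n)$ be polynomially bounded. For the compiling cost, $G(n,L(n))\ge 1/\mathrm{poly}(n)$ for all large $n$ if and only if $\mathfrak g$ is finite dimensional or $L(n)$ is bounded.*

For $d=1$, label the qubits $(a,x)$ with $1\le a\le m$, and put $(m+1,x)=(1,x+1)$. Call an ansatz *hardware efficient* if its list contains $[\![X_{a,0}]\!]$, $[\![Z_{a,0}]\!]$ and $[\![Z_{a,0}Z_{a+1,0}]\!]$ for every $a$.

**Theorem 3.** *For a hardware-efficient ansatz with $m\ge3$, one has $k(L)=\Theta(\log 2L)$, and Theorem 1 and Corollary 2 hold also for state preparation.*

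Since $1\le\gamma(k)\le(r+1)^k$, every ansatz satisfies
$$c\log 2L\le k(L)\le L,\qquad 1\le\lambda(L)\le KL/\log 2L. \tag{1}$$
If $\mathfrak g_{k+1}=\mathfrak g_k$, then $\mathfrak g=\mathfrak g_k$. An infinite-dimensional algebra therefore has $\gamma(k)\ge k$ and $\lambda(L)\ge\sqrt L/2$. The last three rows of the following table are qubit rings and are verified in Appendix C.

| Generators | $\gamma(k)$ | Order of $\lambda(L)$ |
|---|---|---|
| No coupling between cells | bounded | $1$ |
| $[\![X]\!],\ [\![ZZ]\!]$ (ring of disagrees) | $\Theta(k)$ | $\sqrt L$ |
| $[\![X]\!],\ [\![ZZ]\!]+[\![Z]\!]$ | $e^{\Theta(k)}$ | $L/\log L$ |
| $[\![XX]\!],\ [\![YY]\!],\ [\![ZZ]\!]$ | $e^{\Theta(k)}$ | $L/\log L$ |

For exponential growth, part (a) applies up to $L=n^{c/\log\log n}$ and part (b) up to $L=e^{c\sqrt{\log n}}$.

### 2.1. Earlier approaches

Holmes et al. [5] found numerically that correlating angles across qubits enlarges gradients but does not stop their decay with system size. Mhiri et al. [6] proved variance lower bounds that allow correlated angles, on small patches of parameter space.

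The Lie-algebraic theory of barren plateaus [7, 8, 9] computes variances once the circuit forms a 2-design on its dynamical group, as does the recent extension [10]. Its limitations at shallow depth are discussed in [11], and a depth-dependent refinement is proposed in [12]. We know of no earlier matching bounds on the depth dependence of the exponent for entangling circuits with shared angles.

Our lower bound uses the scaling of commutators familiar from sub-Riemannian geometry [13]. Our upper bound follows the outline of Christ's method of refinements [14], as developed for vector fields by Tao and Wright [15]. Here the commutator length and the dimension both grow, so we need new estimates with explicit dependence on the first and none on the second. Adding one Jacobian direction at a time also underlies [16]. Related small-ball questions for word maps on $p$-adic groups are studied in [17].

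## 3. Reduction to a small lattice

Define
$$F_n(\theta,\theta')=|\langle\Omega|U(\theta')^\dagger U(\theta)|\Omega\rangle|^2,\qquad \bar\rho_L=E\big(U|\Omega\rangle\langle\Omega|U^\dagger\big).$$
For any target,
$$E(F)=\langle\phi|\bar\rho_L|\phi\rangle\le(\mathrm{tr}\,\bar\rho_L^{\,2})^{1/2}=\big(E\,F_n(\theta,\theta')\big)^{1/2}, \tag{2}$$
where $\theta,\theta'$ are independent. The last expectation is the first frame potential, a measure of expressibility [18]. It is nonincreasing in $L$, because each layer acts on $\bar\rho_L$ as a mixture of unitaries. Moreover $|\partial_\nu F|\le2\max_a\|H_a\|\sqrt F$, so
$$\sum_\nu\mathrm{Var}(\partial_\nu C)\le KLn^2E(F). \tag{3}$$

Conjugation by $e^{-itH_a}$ enlarges supports by a bounded amount, since the terms of $H_a$ commute. Choose an odd $\ell_0=\Theta(L)$, with a sufficiently large constant, such that:

- the light cone of one cell under $U(\theta')^\dagger U(\theta)$ fits strictly inside a cube of side $\ell_0$;
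- for $k\le L$, the span of the $H_w$ with $|w|\le k$ has dimension $\gamma(k)$ on the torus of side $\ell_0$.

The second requirement can be met because these $H_w$ involve only strings of diameter $O(L)$. We call the torus with $n_0=\ell_0^d$ cells the *small lattice*. Under either hypothesis of Theorem 1, inequality (1) lets us assume that $n$ exceeds any fixed power of $n_0$.

Let $p=p(\theta,\theta')$ be the probability that a given cell of $U(\theta')^\dagger U(\theta)|\Omega\rangle$ is found orthogonal to $\omega$. It has the same value on all tori with $\ell\ge\ell_0$, and on these tori
$$1-np\le F_n(\theta,\theta')\le(1-p)^{\lfloor\ell/\ell_0\rfloor^d}. \tag{4}$$
The left inequality is a union bound. The right one holds because cells with disjoint light cones give independent outcomes.

## 4. Large gradients near the identity

This section applies to both cost functions. We use the bound $E(F)\le1/4$ for large $n$, which follows from part (a) with $L=1$ and is proved independently in Sections 5 and 6. The Poincaré inequality on the torus then gives
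$$\sum_\nu\mathrm{Var}(\partial_\nu C)\ge\mathrm{Var}(F)\ge\tfrac1{16}P(F\ge\tfrac12). \tag{5}$$

*Proof of Theorem 1(b).* Work on the small lattice, where $\|H_a\|\le s=O(n_0)$. Restrict all angles to $[-\tau,\tau]$, with $\tau=n^{-1/k}/(2rLs)$. This cube has probability
$$(\tau/\pi)^{rL}=n^{-r\lambda}(2\pi rLs)^{-rL}\ge n^{-K\lambda},$$
because the hypothesis says $L\log 2L\le c\lambda\log n$.

On the cube, the norms of the exponents in $U(\theta)$ sum to at most $x=n^{-1/k}/2$. The Baker–Campbell–Hausdorff series $\log U=\sum_{j\ge1}Z_j$ has $Z_j\in i\mathfrak g_j$, and it is majorized degree by degree by $-\log(2-e^x)$. This majorant is less than $2$ at $x=1/2$. Hence
$$\Big\|\sum_{j<k}Z_j\Big\|\le2,\qquad \sum_{j\ge k}\|Z_j\|\le2(2x)^k=2/n .$$
Thus $U(\theta)$ is within $2/n$ of $e^Z$, for some $Z$ in the ball of radius $2$ in $i\mathfrak g_{k-1}$.

By minimality of $k$, we have $\gamma(k-1)\le2\lambda$, where $\gamma(0)=0$. The ball is therefore covered by $(5n)^{2\lambda}$ balls of radius $1/n$. It follows that some set $\mathcal A$ of angles, of probability at least $n^{-K\lambda}$, satisfies
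$$\|U(\theta)-U(\theta')\|\le6/n\qquad(\theta,\theta'\in\mathcal A).$$
Applying (4) on the small lattice gives $p\le1-F_{n_0}\le36/n^2$. Applying it on the original lattice gives $F_n\ge1-36/n\ge1/2$. Take the target produced by any $\theta'\in\mathcal A$ and use (5).

Now suppose that $r=2$ or that the list is a palindrome, and put $h=\lfloor(L-1)/2\rfloor$. After relabeling angles and changing their signs, the circuit is a product $U_h(\theta')^\dagger U_h(\theta)$ of two independent $h$-layer circuits, with at most $2r$ extra factors inserted. Construct $\mathcal A$ for $h$ layers, keeping the same $k$ and $\tau$. Require $\theta,\theta'\in\mathcal A$, and require each extra angle to have modulus at most $1/(2rsn)$. This event has probability at least $n^{-K\lambda}$ and implies $\|U-I\|\le7/n$ on the small lattice. Conclude by (4) and (5) as before. ∎

If $\mathfrak g$ is finite dimensional, there is a bound at every depth:
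$$G(n,L)\ge(Ln)^{-K}\qquad\text{for large }n. \tag{6}$$
To see this, give the connected Lie group generated on the original lattice the bi-invariant metric induced by the normalized Hilbert–Schmidt norm. Each $U(\theta)$ lies within distance $KL\sqrt n$ of the identity. Minimizing geodesics from the identity are one-parameter subgroups, so $U(\theta)=e^{-iZ}$ with $Z\in\mathfrak g$ of that norm. Since $Z$ contains $O(n)$ Pauli strings, $\|Z\|\le KLn$. Cover these $Z$ by $(KLn)^{\dim\mathfrak g}$ operator-norm balls of radius $1/4$, take a target from the most probable ball, and apply (5).

## 5. Vanishing gradients from commutator growth

### 5.1. A small-ball inequality

Let $A_1,\dots,A_r$ be antisymmetric operators on a finite-dimensional real Euclidean space. Assume $e^{2\pi A_a}=I$ and $\|A_a\|\le s$, where $s\ge1$. For $\vartheta\in\mathbb T^r$ define
$$g_a(\vartheta)=e^{\vartheta_aA_a}\cdots e^{\vartheta_1A_1},\qquad g=g_r,\qquad B_a=g_{a-1}^{-1}A_ag_{a-1},\qquad B_{aw}=[B_a,B_w],$$
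with $g_0=I$. The operator $B_a$ does not depend on $\vartheta_a$, and
$$g(\vartheta+te_a)=g(\vartheta)e^{tB_a(\vartheta)}. \tag{7}$$
Let $\mathcal O$ be a set of unit vectors invariant under all $e^{tA_a}$.

**Proposition 4.** *Let $k,q,N$ be positive integers and $0<\kappa\le1$. Assume the following.*

1. *For all $a$, $\vartheta$ and $|w|\le k$, both $B_w(\vartheta+te_a)$ and $e^{tB_a(\vartheta)}B_w(\vartheta+te_a)e^{-tB_a(\vartheta)}$ are trigonometric polynomials in $t$ of degree at most $q$.*
2. *For every $x\in\mathcal O$, every $\vartheta$, and every subspace $W$ of dimension less than $N$, some $|w|\le k$ satisfies $\mathrm{dist}(B_w(\vartheta)x,W)\ge\kappa$.*

*There are $c_r,K_r>0$, depending only on $r$, such that if $\log(1/\varepsilon)\ge K_r[k\log 2q+\log(2sN/\kappa)]$, then for all $u,v\in\mathcal O$,*
$$P\big(\|g(\theta_L)\cdots g(\theta_1)v-u\|\le\varepsilon\big)\le\varepsilon^{\,c_r\min(N,\,L/k)}.$$

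The proof is in Appendix A. We apply the proposition on the small lattice to the Hermitian operators with the Hilbert–Schmidt norm. We take $A_a=-i[H_a,\cdot\,]$, and $\mathcal O$ is the orbit of $|\Omega\rangle\langle\Omega|$.

**Lemma 5.** *Let $0<\kappa\le1$. Suppose that for every $\rho\in\mathcal O$ and every real subspace $W$ of dimension less than $N$,*
$$\max_{|w|\le k}\mathrm{dist}(-i[H_w,\rho],W)\ge\kappa. \tag{8}$$
*If $\log n\ge K[k\log 2k+\log(2LN/\kappa)]$, then $E(F)\le2n^{-c\min(N,L/k)}$ for every target and every depth $L'\ge L$.*

*Proof.* We have $B_a=-i[\tilde H_a,\cdot\,]$, where $\tilde H_a$ is $H_a$ conjugated by the first $a-1$ factors of a layer. It is a sum of commuting terms with integer spectrum, bounded norm and bounded diameter. These terms are trigonometric polynomials in $\vartheta$ of bounded degree.

An operator of diameter $D$ meets only $O((D+1)^d)$ terms of $\tilde H_a$. Its image under $e^{tB_a}$ is therefore a trigonometric polynomial in $t$ of that degree. A nested commutator $\tilde H_w$ is a sum of terms whose diameter and degree in $\vartheta$ are $O(|w|)$. So assumption 1 holds for words of length at most $Kk$, with $q=O(k^d)$.

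For assumption 2, note that $g_{a-1}=e^{\vartheta_1B_1}\cdots e^{\vartheta_{a-1}B_{a-1}}$, and hence
$$H_a=e^{\vartheta_1B_1}\cdots e^{\vartheta_{a-1}B_{a-1}}\tilde H_a.$$
Each exponential here acts on a sum of terms of bounded diameter. Only boundedly many eigenvalues of the corresponding $B_b$ are involved, all of them bounded integer multiples of $i$. By interpolation, the exponential can be replaced by a polynomial in $B_b$ of bounded degree with bounded real coefficients.

Expanding with the Jacobi identity, each $H_w$ with $|w|\le k$ becomes a combination of the $\tilde H_{w'}$ with $|w'|\le Kk$. The absolute values of the coefficients sum to at most $K^k$. Thus (8) gives assumption 2 with parameters $Kk$, $N$ and $\kappa K^{-k}$.

If $F_n(\theta,\theta')\ge e^{-\sqrt n}$, then (4) gives $p\le2^dn_0/\sqrt n$, and so $1-F_{n_0}\le2^dn_0^2/\sqrt n$. The two projectors on the small lattice are then at distance $\sqrt{2(1-F_{n_0})}\le n^{-1/5}$. Proposition 4 with $\varepsilon=n^{-1/5}$ yields
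$$E\,F_n(\theta,\theta')\le e^{-\sqrt n}+n^{-c\min(N,L/k)}.$$
The second term dominates, since $L\le n^{1/K}$. Now use (2) and the monotonicity of the frame potential. ∎

### 5.2. Variational compiling

*Proof of Theorem 1(a).* Every $\rho\in\mathcal O$ is maximally entangled. For a traceless Hermitian operator $X=\sum_Px_PP$ we therefore have $\|[X,\rho]\|_2^2=2\sum_Px_P^2$. It suffices to verify (8) for the vectors of Pauli coefficients.

Each $H_w$ with $|w|\le k$ has integer coefficients. Their absolute values sum to at most $h=n_0(Kk)^k$, because a string of weight $O(k)$ fails to commute with only $O(k)$ terms of a generator.

Write $\gamma=\gamma(k)$, and form a matrix from $\gamma$ linearly independent coefficient vectors. Its Gram determinant is a positive integer, so the product of its singular values is at least $1$. Set
$$N=\lceil\lambda/2\rceil\le\lceil\gamma/2\rceil,\qquad \kappa=1/(2\gamma h).$$
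Suppose every column is within $\kappa$ of a subspace of dimension less than $N$. Then at least $\gamma/2$ singular values are at most $\kappa\sqrt\gamma$, and all are at most $h\sqrt\gamma$. Their product is at most $(\kappa\gamma h)^{\gamma/2}<1$, a contradiction.

So (8) holds. By (1), $\log(2LN/\kappa)=O(k\log 2k)$. Lemma 5 gives $E(F)\le2n^{-c\lambda}$, and the factor $2$ is absorbed by decreasing $c$. The gradient bound follows from (3). ∎

*Proof of Corollary 2.* For bounded depth use Theorem 1(b). For finite-dimensional $\mathfrak g$ use (6). In the remaining case, fix any $L_1$. Infinitely many $n$ have $L(n)\ge L_1$, and for large such $n$, Theorem 1(a) gives $G\le KL(n)\,n^{2-c\sqrt{L_1}}$. Since $L_1$ is arbitrary, no inverse polynomial lower bound holds. ∎

## 6. State preparation with a hardware-efficient ansatz

A pure state can be an eigenvector of many elements of $\mathfrak g$, so growth alone does not imply (8). For the hardware-efficient ansatz we show that (8) holds at every pure state of the small lattice.

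### 6.1. Writing strings with commutators

Call the qubits $(a,x)$ with fixed $a$ the $a$-th *track*. The translates of a block of $m$ consecutive qubits are disjoint, so $P\mapsto[\![P]\!]$ preserves commutators on the block. The operators $X$, $Z$ and nearest-neighbor $ZZ$ generate all traceless Hermitian operators there. Hence $[\![P]\!]\in\mathfrak g$ for every nonidentity Pauli string on $m$ consecutive qubits.

Consider a string supported on tracks 1, 2 and 3. Suppose it has exactly one nonidentity letter on tracks 1 and 2, called the *head*, and only $I$ or $Z$ on track 3. In each of the following operations exactly one translate fails to commute with the string. Each commutator therefore maps the sum of translates of one string to $\pm2$ times another such sum.

- A commutator with a single-qubit sum changes the letter of the head.
- Two commutators with two-qubit sums move the head from $(1,x)$ to $(2,x)$, or from $(2,x)$ to $(1,x+1)$. The first creates the new letter and the second erases the old one.
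- If the head is at $(1,x)$ and anticommutes with $Q$, a commutator with $[\![Q_{1,0}Z_{3,0}]\!]$ writes $Z$ at $(3,x)$.

Thus for $P\in\{X,Y,Z\}$ and $S\subset\{1,\dots,j\}$, the operator $[\![P_{1,j}\prod_{x\in S}Z_{3,x}]\!]$ is a combination of the $H_w$ with $|w|\le Kj$, with absolute coefficient sum at most $K^j$. In particular $\gamma(Kj)\ge2^j$, and so $k(L)=\Theta(\log 2L)$.

The same construction works with $X$ in place of $Z$ on track 3. For either basis $b\in\{X,Z\}$ and any pattern $\sigma\in\{0,1\}^j$, let $\Pi^b_\sigma$ project cells $1,\dots,j$ of track 3 onto $\sigma$. Averaging over $S$ with signs, we obtain the same length and coefficient bounds for
$$O^{b,P}_\sigma=[\![P_{1,j}\Pi^b_\sigma]\!].$$

### 6.2. Proof of Theorem 3

Let $j$ be the least integer with $2^j>72n_0^5$, and put $\eta=2^{-j}$. By enlarging $\ell_0$ we may assume $n_0\ge\max(2j,L)$.

Fix a pure state $\rho=|\psi\rangle\langle\psi|$ and a real subspace $W$ of dimension less than $n_0$. Suppose that every $-i[O^{b,P}_\sigma,\rho]$ is within $\eta/2$ of $W$. Applying these operators to $\psi$ shows that every $O^{b,P}_\sigma\psi$ is within $\eta/2$ of the complex span $W'$ of $\psi$ and $W\psi$. Note that $\dim W'\le n_0$. We derive a contradiction in three steps.

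*Few patterns are active.* Let $\Sigma_b$ be the set of $\sigma$ with $\|O^{b,P}_\sigma\psi\|\ge\eta$ for some $P$. Fix $b$ and $P$, and normalize the vectors meeting this threshold to unit vectors $u_\sigma$. Decompose them according to the configuration of track 3 in basis $b$. The component of $u_\sigma$ vanishes unless $\sigma$ occurs in the configuration, and a configuration contains at most $n_0$ patterns.

By Cauchy–Schwarz, $\sum_\sigma|u_\sigma\rangle\langle u_\sigma|\le n_0I$. The squared projections of the $u_\sigma$ onto $W'$ thus sum to at most $n_0^2$, and each is at least $3/4$. Summing over the three choices of $P$ gives
$$\#\Sigma_b\le4n_0^2.$$

*Inactive patterns occur an even number of times.* On a fixed configuration of track 3, $\sum_P(O^{b,P}_\sigma)^2$ is four times the squared total spin of a set of qubits, one for each occurrence of $\sigma$. It is at least $3$ if the number of occurrences is odd. So a pattern outside $\Sigma_b$ occurs an odd number of times with probability at most $\eta^2$. With probability at least $1-2^{-j}$, measurement in basis $b$ gives even multiplicity to every pattern outside $\Sigma_b$.

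*The two bases are incompatible.* The ring has an odd number $n_0$ of windows of length $j$, so some pattern always has odd multiplicity. There is therefore a window $J$ such that the projector $Q$ onto the event "the $Z$-pattern in $J$ lies in $\Sigma_Z$" satisfies $\|Q\psi\|^2\ge1/(2n_0)$.

Let $Q'$ project onto the event "the $X$-pattern in $J$ lies in $\Sigma_X$ or occurs in another window". The previous step gives $\|(I-Q')\psi\|\le2^{-j/2}$.

Fix the $X$-outcomes outside $J$. For each nonzero shift, at most one filling of $J$ repeats at that shift, because every orbit of the shift leaves $J$. So $Q'$ allows at most $5n_0^2$ fillings. Basis vectors of the two bases on $J$ have overlaps of modulus $2^{-j/2}$. As in the Donoho–Stark uncertainty principle [19], bounding each block by its Hilbert–Schmidt norm gives $\|QQ'\|\le5n_0^22^{-j/2}$. Hence
$$(2n_0)^{-1/2}\le\|Q\psi\|\le6n_0^2\,2^{-j/2},$$
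contrary to the choice of $j$.

By Section 6.1, condition (8) now holds with word length $Kj$, with $N=n_0\ge L$, and with $\kappa=K^{-j}$. Since $j=\Theta(\log 2L)$, Lemma 5 and (3) prove part (a). Section 4 proves part (b), and the corollary follows as before. ∎

## 7. Conclusions

For the circuits and global costs considered here, the benefit of spatial correlation is governed by how fast commutators produce new directions. Confining every angle to an interval of length about $n^{-1/k}$ costs a probability $n^{-O(L/k)}$, and it leaves only about $\gamma(k)$ combinations of angles to be tuned. Within the depth window of Theorem 1, balancing these two costs is optimal up to constants in the exponent. Large compiling gradients at unbounded polynomial depth, as in separable circuits, occur exactly for finite-dimensional algebras.

Our results have several limits. We prove superpolynomial decay at growing depth, not the decay $b^n$ required by the strict definition of a barren plateau in [3]. For algebras of exponential growth, the strongest bound we obtain is $E(F)\le\exp(-n^{c/\log\log n})$, valid from depth $n^{c/\log\log n}$ onward. The lower bound concerns favorable targets. For state preparation with one or two qubits per cell, we have not verified (8). Local costs and temporally correlated angles are not covered.

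## Appendix A. Proof of Proposition 4

If the small ball has high probability, the intermediate states of successful circuits lie in a small set. We show that one can move in $N$ independent directions while staying close to that set. Comparing volumes then gives the bound.

We need a Bernstein-type inequality for arbitrary subsets of the circle. Fix $q\ge1$ and $0<\delta<1$. For compact $T\subset\mathbb T$, call $t_0\in T$ *exceptional* if some real trigonometric polynomial $f$ of degree at most $q$ satisfies
$$|f'(t_0)|>\tfrac12,\qquad |\{t\in T:|f(t)|\ge\delta\}|<\delta.$$
Write $\mathcal Z(T)$ for the set of exceptional points.

**Lemma 6.** *For compact sets $T_0\supset T_1\supset\cdots$, one has $|\bigcup_i\mathcal Z(T_i)|\le3(2q+1)^6\delta^{1/2}$.*

The lemma is proved in Appendix B. Let $\mathcal E$ be the event in Proposition 4. We may assume that it has positive probability $e^{-S}$. Let $\mu$ be the uniform measure conditioned on $\mathcal E$.

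**Step 1: a weakly constrained layer.** The relative entropy of $\mu$ with respect to the uniform measure is $S$. Apply the chain rule once forward and once backward in time. Averaging over layers, we find a $j$ such that
$$D(\mu_{\theta_{\le j}}\,\|\,\mu_{\theta_{<j}}\otimes\mathrm{unif})+D(\mu_{\theta_{\ge j}}\,\|\,\mathrm{unif}\otimes\mu_{\theta_{>j}})\le2S/L. \tag{A.1}$$
Write $\vartheta=\theta_j$ and
$$x(\theta)=g(\theta_{j-1})\cdots g(\theta_1)v,\qquad y(\theta)=\big(g(\theta_L)\cdots g(\theta_{j+1})\big)^{-1}u.$$
Then $\mathcal E=\{\|x-g(\vartheta)^{-1}y\|\le\varepsilon\}$. Under the uniform measure, $x$ and $g(\vartheta)^{-1}y$ are independent.

Let $\mathcal H$ be the closed set of points $z$ with $P(\|z-g(\vartheta)^{-1}y\|\le\varepsilon)\ge e^{-S}/4$. Independence gives $\mu(x\notin\mathcal H)\le1/4$. Points of $\mathcal H$ more than $2\varepsilon$ apart have disjoint $\varepsilon$-balls. Therefore
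$$\mathcal H\text{ is covered by at most }4e^S\text{ balls of radius }2\varepsilon. \tag{A.2}$$

**Step 2: refinements.** We use $2r$ types of move on parameter space.

- A move of type $(a,+)$ keeps $\theta_{<j}$ and all $\vartheta_b$ with $b\ne a$.
- A move of type $(a,-)$ keeps $\theta_{>j}$ and all $\vartheta_b$ with $b\ne a$.

All other coordinates may change. The *value* of a move is the new $\vartheta_a$. For a compact set $E$ and a type $\tau$, let $T_\tau(E,\theta)$ be the compact set of values of moves of type $\tau$ from $\theta$ into $E$. It depends only on the coordinates that are kept.

Define $\beta$ and $\delta$ by
$$\beta=3(2q+1)^6\delta^{1/2}=e^{-4r(1+2S/L)}. \tag{A.3}$$
Set $E_0=\mathcal E\cap\{x\in\mathcal H\}$ and
$$E_{i+1}=\{\theta\in E_i:\ \vartheta_a\notin\mathcal Z(T_\tau(E_i,\theta))\text{ for every type }\tau=(a,\pm)\}.$$
These sets are compact. Indeed, the measure of a section of a compact set is upper semicontinuous, so being exceptional is a relatively open condition on $E_i$.

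For a type $\tau=(a,\pm)$, let $\mathcal B_\tau$ be the event $\vartheta_a\in\bigcup_i\mathcal Z(T_\tau(E_i,\theta))$. By Lemma 6, it has probability at most $\beta$ under the corresponding reference measure in (A.1). The data processing inequality gives
$$\mu(\mathcal B_\tau)\log(1/\beta)\le2S/L+\log2,$$
so $\mu(\mathcal B_\tau)\le1/(4r)$. Hence $\mu(E_i)\ge1/4$ for every $i$.

The construction has the following consequence. Let $\theta\in E_{i+1}$, let $\tau=(a,\pm)$, and let $f$ be *any* vector-valued trigonometric polynomial of degree at most $q$. Then
$$\big|\{t\in T_\tau(E_i,\theta):\ \|f(t)\|\ge\delta\|f'(\vartheta_a)\|\}\big|\ge\delta. \tag{A.4}$$
To check this, test the definition of an exceptional point with $\langle f(t),f'(\vartheta_a)\rangle/\|f'(\vartheta_a)\|^2$. If $f'(\vartheta_a)=0$, test it with $\sin(t-\vartheta_a)$.

**Step 3: a smooth model for paths.** Put $M=N(k+1)$. Fix $\theta^0\in E_M$ and write $x_0=x(\theta^0)$. Call a sequence of moves $\theta^0,\dots,\theta^M$ *admissible* if $\theta^i\in E_{M-i}$ for all $i$.

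Let $\vartheta^i$ be the $j$-th layer of $\theta^i$, and let $t_i$ be the value of move $i$. Define orthogonal operators by $R_0=I$ and
$$R_i=\begin{cases}R_{i-1}&\text{for type }(a,+),\\ g(\vartheta^i)^{-1}g(\vartheta^{i-1})R_{i-1}&\text{for type }(a,-).\end{cases}$$
They depend only on the types and values, and are defined for arbitrary values. By (7), the factor in the second line is $\exp[-(t_i-\vartheta_a^{i-1})B_a(\vartheta^{i-1})]$.

A plus move preserves $x$. A minus move preserves $y$, and $\|g(\vartheta)x-y\|\le\varepsilon$ at both of its ends. Each move of an admissible path therefore adds at most $2\varepsilon$ to $\|x(\theta^i)-R_ix_0\|$. In particular,
$$\mathrm{dist}(R_Mx_0,\mathcal H)\le2M\varepsilon. \tag{A.5}$$

A *probe* is a move $(a,+)$ with value $t$, followed by a move $(a,-)$ with value $t'$. If it starts from $(R,\vartheta)$, it replaces $R$ by $e^{(t-t')B_a(\vartheta)}R$. No later factor depends on $t$. Hence
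$$\partial_t(R_Mx_0)=R_M\,\xi,\qquad \xi=R^{-1}B_a(\vartheta)Rx_0. \tag{A.6}$$
We call $\xi$ the direction of the probe.

**Step 4: steering.** We build admissible paths in $N$ rounds, each ending with a probe. At the start of a round, let $W$ be the span of the earlier probe directions, and let $\Pi$ project onto $W^\perp$. Define
$$f_w(R,\vartheta)=\Pi R^{-1}B_w(\vartheta)Rx_0.$$
Assumption 2, applied to $Rx_0$ and $RW$, gives a word of length at most $k$ for which this vector has norm at least $\kappa$.

Suppose the current word is $aw$, with $w$ nonempty. After a move of type $(a,\pm)$ with value $t$, the vector $f_w$ becomes a function $f^\pm(t)$. By assumption 1 it is a trigonometric polynomial of degree at most $q$. At $t=\vartheta_a$,
$$(f^+)'=\Pi R^{-1}(\partial_aB_w)Rx_0,\qquad (f^-)'=\Pi R^{-1}\big(\partial_aB_w+[B_a,B_w]\big)Rx_0.$$
Their difference is $f_{aw}$, so one of them has norm at least $\|f_{aw}\|/2$. Choose that type. By (A.4), a set of values of measure at least $\delta$ leads into the next refinement and makes the new $\|f_w\|$ at least $\delta/2$ times the old $\|f_{aw}\|$.

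After at most $k-1$ such moves we reach a single letter $a$ with
$$\|f_a\|\ge\sigma:=\kappa(\delta/2)^k.$$
Now perform a probe with this letter. Its direction is at distance at least $\sigma$ from $W$. After $N$ rounds, add arbitrary admissible moves until there are $M$ in total. By (A.4), the moves of the probes and these last moves also have sets of available values of measure at least $\delta$.

**Step 5: comparison of volumes.** A *schedule* is a sequence of $M$ types with $N$ marked positions. There are at most $(4r)^M$ schedules. For a schedule $\pi$, let $\mathcal S_\pi\subset\mathbb T^M$ be the closed set of value sequences such that:

- inequality (A.5) holds;
- the derivatives of $R_Mx_0$ in the marked variables span a parallelepiped of volume at least $\sigma^N$.

Mark the first move of each probe. By (A.6), every path from Step 4 has its value sequence in $\mathcal S=\bigcup_\pi\mathcal S_\pi$. At every stage the available values have measure at least $\delta$. Backward induction on the sections of the closed set $\mathcal S$, using Fubini's theorem, gives
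$$|\mathcal S|\ge\delta^M. \tag{A.7}$$
This argument does not require the points $\theta^i$ to be chosen measurably.

For an upper bound, fix $\pi$ and the unmarked values. Divide the torus of marked values into at most $(8/\sqrt\varepsilon)^N$ cubes of side at most $\sqrt\varepsilon$. In each cube that meets $\mathcal S_\pi$, linearize $R_Mx_0$ at a point of $\mathcal S_\pi$. Since $R_M$ is a product of at most $2rM$ exponentials, the error is at most $2(rMs)^2\varepsilon$.

By (A.2) and (A.5), the linearization sends the part of $\mathcal S_\pi$ in the cube into at most $4e^S$ balls of radius $b\varepsilon$, where $b=6(rMs)^2$. The preimage of each ball has Lebesgue volume at most $(2b\varepsilon/\sigma)^N$. Sum over cubes and schedules, normalize the measure, and compare with (A.7):
$$\delta^M\le4e^S(4r)^M\big(3b\sqrt\varepsilon/\sigma\big)^N.$$
Take logarithms, divide by $N$, and substitute (A.3). For a constant $K'$ depending only on $r$,
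$$\log\frac1\varepsilon\le K'\Big[\frac SN+\frac{kS}L+k\log 2q+\log\frac{2sN}\kappa\Big].$$
With $K_r=2K'$, the last two terms contribute at most half of the left side. Therefore $S\ge c_r\min(N,L/k)\log(1/\varepsilon)$. ∎

## Appendix B. Proof of Lemma 6

Put $Q=2q+1$, $\eta=2Q^2\delta^{1/2}$ and $\mathcal Z=\bigcup_i\mathcal Z(T_i)$. For each $t\in\mathcal Z$, choose an index $i(t)$ and a polynomial $f_t$ witnessing $t\in\mathcal Z(T_{i(t)})$. The sets $\{|f'|>1/2\}$ are open, so countably many witnesses suffice and the choice can be made measurably.

Suppose $|\mathcal Z|>3Q^6\delta^{1/2}\ge Q^4(\delta+\eta)$. Draw $Q^2$ independent uniform points of $\mathcal Z$. An ordered pair $(t,t')$ of them is at distance less than $\eta$ with probability at most $\eta/|\mathcal Z|$. It satisfies both $t'\in T_{i(t)}$ and $|f_t(t')|\ge\delta$ with probability at most $\delta/|\mathcal Z|$.

By the union bound, some sample avoids all these events. Order it by nondecreasing $i(t)$. Since the sets $T_i$ are nested, we obtain $\eta$-separated points $t_1,\dots,t_{Q^2}$ and polynomials $f_h$ with
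$$|f_h'(t_h)|>\tfrac12,\qquad |f_h(t_{h'})|<\delta\quad(h'>h).$$

For a set $Y$ of $Q$ points, let $\Delta(Y)$ be the product of $|\sin((y-y')/2)|$ over its unordered pairs. Let $\Delta_h$ be the maximum of $\Delta(Y)$ over $Y\subset\{t_h,\dots,t_{Q^2}\}$. For $h\le Q^2-Q$, take a set $Y$ attaining $\Delta_{h+1}$. Its trigonometric Lagrange polynomials are
$$l_y(t)=\prod_{y'\in Y\setminus\{y\}}\frac{\sin((t-y')/2)}{\sin((y-y')/2)}.$$
Replacing $y$ by $t_h$ in $Y$ shows that $|l_y(t_h)|\le\Delta_h/\Delta_{h+1}$. Logarithmic differentiation gives $|l_y'(t_h)|\le(Q/\eta)|l_y(t_h)|$. Interpolating $f_h$ on $Y$, we find
$$\frac12<|f_h'(t_h)|\le\frac{Q^2\delta}{\eta}\,\frac{\Delta_h}{\Delta_{h+1}}=\frac{\delta^{1/2}}2\,\frac{\Delta_h}{\Delta_{h+1}}.$$
Multiplying over $h$ gives $\Delta_1/\Delta_{Q^2-Q+1}>\delta^{-(Q^2-Q)/2}$. However, $\Delta_1\le1$, and separation gives
$$\Delta_{Q^2-Q+1}\ge(\eta/\pi)^{(Q^2-Q)/2}\ge\delta^{(Q^2-Q)/4}.$$
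This is a contradiction. ∎

## Appendix C. Growth in the examples

**Ring of disagrees.** The sums $[\![X]\!]$ and $[\![ZZ]\!]$ generate the infinite-dimensional Onsager algebra [20], so $\gamma(k)\ge k$. Both generators are quadratic in Jordan–Wigner fermions. Hence $\mathfrak g_k$ lies in the span of $[\![X]\!]$ and the sums $[\![AX\cdots XB]\!]$ with $A,B\in\{Y,Z\}$ that span at most $k+1$ sites. This gives $\gamma(k)\le4k+1$.

**The generators $[\![XX]\!]$, $[\![YY]\!]$, $[\![ZZ]\!]$.** We use products of adjacent bond operators, as in [21]. For $A\in\{X,Y,Z\}$, write $b^A_x=A_xA_{x+1}$. For a word $u=A^{(1)}\cdots A^{(j)}$ with no two adjacent letters equal, put
$$\Phi(u)=[\![\,b_1^{A^{(1)}}\cdots b_j^{A^{(j)}}]\!],$$
and put $\Phi(u)=0$ for other words. The nonzero $\Phi(u)$ are linearly independent, and their strings span exactly $j+1$ sites. Direct computation gives
$$[\Phi(A),\Phi(u)]=2\Phi(Au)-2\Phi(uA)+(\text{strings spanning at most }j+1\text{ sites}).$$

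The longest strings in a nested commutator thus reproduce, up to a scalar, the same commutator in the algebra $\mathbb C\langle x,y,z\rangle/(x^2,y^2,z^2)$. In that algebra, $[x,y]$ and $[x,z]$ have lexicographically leading monomials $xy$ and $xz$. Distinct products of these two monomials are nonzero and distinct. So the two commutators generate a free associative algebra, and hence a free Lie algebra. Witt's dimension formula gives $\gamma(2j)\ge2^j/(2j)$.

**The generators $[\![X]\!]$, $[\![ZZ]\!]+[\![Z]\!]$.** By the interpolation argument in Lemma 5, $\mathfrak g$ is invariant under the rotations generated by any single-qubit Pauli sum that it contains. A rotation about the $x$ axis gives $[\![ZZ]\!]-[\![Z]\!]\in\mathfrak g$, so $[\![Z]\!]$ and $[\![ZZ]\!]$ lie in $\mathfrak g$. Further rotations give $[\![XX]\!]$ and $[\![YY]\!]$. All three bond sums lie in one fixed $\mathfrak g_K$, so the growth is again exponential.
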